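# The Memory of Nearly Optimal Non-Randomized Policies for Discounted Markov Decision Processes with One Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how much of the history a non-randomized policy must remember in a discounted Markov decision process with one constraint. The discount factors are fixed, the initial state and threshold are given, and the worst case is taken over all finite models with costs in $[0,1]$. For a feasible $\varepsilon$-optimal policy, order $\varepsilon^{-1/2}$ memory values are necessary and sufficient. If the constraint may be violated by $\varepsilon$, the order is $\varepsilon^{-1/4}$, up to logarithmic factors. The trade-off between the two tolerances is found to the same accuracy. An explicit example gives the lower bounds.

## 1 Introduction

This paper concerns non-randomized policies for finite Markov decision processes (MDPs) with an expected discounted objective and one expected discounted constraint. Chen and Feinberg [5] constructed optimal policies for such problems from the dynamic programming equations of [4]. Their policies summarize the history by one real number, the remaining constraint threshold. In [5, Remark 1] they point out that the sets from which thresholds are chosen should be kept small. The question studied here is how few values this number, or any other summary of the history, can be allowed to take.

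Suppose that the objective may exceed its optimum by $\varepsilon$ and the constraint may be violated by $\delta$. Fix the discount factors and let the costs lie in $[0,1]$. It is shown that, for a given initial state and threshold, the worst-case number of values over all finite models is
$$\min\{\max(\varepsilon,\delta)^{-1/2},\ \min(\varepsilon,\delta)^{-1/4}\},$$
up to constants and a power of its logarithm. When $\delta\le\varepsilon^2$ there is no logarithm, and the order is exactly $\varepsilon^{-1/2}$. Thus a violation of $\varepsilon^2$ saves at most a constant factor, while a violation of $\varepsilon$ asymptotically halves the number of bits needed.

The closest earlier constructions round values to a grid. This is done for multi-objective MDPs in [10], and by McMahan [11], who computes feasible $\varepsilon$-optimal non-randomized policies in polynomial time. For horizon $N$, state space $S$ and rewards in $[0,1]$, the additive grid in [11] has order $N^2|S|/\varepsilon$ points. The upper bounds here have smaller exponents and do not depend on the size of the model. They are existence results, and no running time is claimed. We know of no earlier matching lower bound. Memory for unconstrained finite-horizon problems was studied in [3]. If randomization is permitted, Markov policies suffice [8].

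The example adapts the convexity idea behind Bosznay's non-averaging sets [2]. Pham and Zakharov [12], building on Conlon, Fox and Pham [6], proved that Bosznay's exponent $1/4$ is sharp. Their theorem does not apply directly here, because histories have unequal probabilities and two inequalities must be preserved. Our proof does not use it, but borrows from [6,12] the idea of lifting subset sums to a space where convexity can be applied.

## 2 Model Description and Main Result

Consider a finite MDP $(S,A,q,A(\cdot))$ with costs $c,d:S\times A\to[0,1]$ and discount factors $\beta,\beta_d\in(0,1)$, which may be equal. All policies are non-randomized and may depend on the history. Put
$$J^g(x)=E^g_x\sum_{t\ge0}\beta^tc(x_t,u_t),\qquad H^g(x)=E^g_x\sum_{t\ge0}\beta_d^td(x_t,u_t).$$
The pair $(x,\kappa)$ is *feasible* if $H^g(x)\le\kappa$ for some $g$. In that case
$$V(x,\kappa)=\min\{J^g(x)\mid H^g(x)\le\kappa\}$$
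is attained [5, Theorem 5]. A policy $g$ is *$(\varepsilon,\delta)$-optimal* for $(x,\kappa)$ if
$$J^g(x)\le V(x,\kappa)+\varepsilon,\qquad H^g(x)\le\kappa+\delta .$$

A policy *has $M$ memory values* if it can be written as
$$u_t=f_t(x_t,m_t),\qquad m_{t+1}=F_t(x_t,m_t,x_{t+1})\in\{1,\dots,M\},\qquad m_0=1. \tag{1}$$
The current state and the time are available free of charge. The policies of [5] have this form, with the threshold in place of $m_t$.

Fix $\beta$ and $\beta_d$. Let $M(\varepsilon,\delta)$ be the least $M$ such that, in every such MDP, every feasible pair has an $(\varepsilon,\delta)$-optimal policy with $M$ memory values.

**Theorem 1** *There are constants $C_1,C_2>0$, depending only on $\beta$ and $\beta_d$, with the following property. Let $\varepsilon,\delta\in[0,1/2]$ be not both zero, and put*
$$\mu=\min\{\max(\varepsilon,\delta)^{-1/2},\ \min(\varepsilon,\delta)^{-1/4}\},$$
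*where $0^{-1/4}=\infty$. Then*
$$C_1\mu\le M(\varepsilon,\delta)\le C_2\,\mu\log^{21}(2\mu).$$
*The logarithmic factor can be omitted if $\min(\varepsilon,\delta)\le\max(\varepsilon,\delta)^2$.*

The proof is completed in Section 5. Logarithms are to base 2, inequalities between vectors are coordinatewise, and constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

The upper bounds reduce to a one-stage problem. Consider finitely many *items* $i$, with weights $w_i>0$ of total $W$ and points $p_i\in[0,1]^2$. Call $(M;a,b)$, with $a,b\ge0$, *attainable* if for every such family there is a map $\sigma$ from items to items which takes at most $M$ values and satisfies
$$\sum_iw_i(p_{\sigma(i)}-p_i)\le W\cdot(a,b).$$

**Lemma 1** *If $(M;a,b)$ is attainable, then $M\big(a/(1-\beta)^2,\ b/(1-\beta_d)^2\big)\le M$.*

*Proof* Let $g^0$ be optimal for $(x,\kappa)$. Suppose that $g^t$ has the form (1) before time $t$ and, when $(x_t,m_t)=(y,m)$, continues with a policy $\pi_{y,m}$ started at $y$. Let $f_t(y,m)$ be the first action of $\pi_{y,m}$.

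Fix a state $y'$. Take as items the pairs $(y,m)$ for which $P(x_t=y,m_t=m,x_{t+1}=y')>0$, with these probabilities as weights. An item determines the continuation $\pi$ of $\pi_{y,m}$ after the transition to $y'$. Give it the point $((1-\beta)J^\pi(y'),(1-\beta_d)H^\pi(y'))$. Choose $\sigma$, number its values, and let $F_t(y,m,y')$ be the number of $\sigma(y,m)$. Define $f_t$ and $F_t$ arbitrarily in cases of probability zero.

Obtain $g^{t+1}$ by replacing the continuation of each item with that of its image, for every $y'$. This increases $J$ by at most $\beta^{t+1}a/(1-\beta)$ and $H$ by at most $\beta_d^{t+1}b/(1-\beta_d)$. The policy (1) defined by all the $f_t,F_t$ agrees with $g^t$ up to time $t$, so its costs are the limits of those of $g^t$. Summing over $t$ proves the lemma. ∎

## 3 Construction of Feasible Policies

**Lemma 2** *For every integer $k\ge1$, the triples $(2k;k^{-2},0)$ and $(2k;0,k^{-2})$ are attainable.*

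*Proof* By symmetry it suffices to treat the first triple. Fewer than $k$ items have weight above $W/k$. Map these to themselves. Divide the others into $k'\le k$ nonempty classes, within each of which the first coordinate varies by at most $1/k$.

Consider the linear program that redistributes the weight of each class among the points of that class. It minimizes the weighted sum of first coordinates, subject to not increasing the weighted sum of second coordinates. The original weights are feasible. A basic optimal solution has at most $k'+1$ positive variables. Hence every class uses one point, except possibly one class that uses two.

Map each ordinary class to the item at its point. In the exceptional class, send items one at a time to the point with the smaller second coordinate until it has at least its prescribed weight. Send the rest to the other point. The excess weight is at most $W/k$. This rounding does not increase the second sum, and it increases the first by at most $W/k^2$. At most $(k-1)+(k+1)$ values are used. ∎

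Lemmas 1 and 2 give the following bounds.

**Theorem 2** *For $\varepsilon,\delta>0$,*
$$M(\varepsilon,0)\le2\Big\lceil\frac1{(1-\beta)\sqrt\varepsilon}\Big\rceil,\qquad M(0,\delta)\le2\Big\lceil\frac1{(1-\beta_d)\sqrt\delta}\Big\rceil .$$

## 4 Construction of Nearly Feasible Policies

A *move* $i\to j$, where $i\ne j$, has the vector $w_i(p_j-p_i)$. This is the error caused by merging item $i$ into item $j$. A *bundle* is a nonempty multiset of moves. Its *length* is the number of moves, and its *drift* is the larger coordinate of the mean of their vectors.

We first find bundles of very small drift (Lemma 4). A bundle may move an item many times, so it cannot be carried out as it stands. Lemma 5 removes the repetitions. We begin with an auxiliary fact.

**Lemma 3** *Let $m\ge2$ points $(\alpha_i,z_i)$, with $z_1<\dots<z_m$, lie in an axis-parallel rectangle of area $\mathcal A>0$. For $i<j$ let*
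$$r_{ij}=c_{ij}(\alpha_i-\alpha_j)(z_i-z_j),\qquad c_{ij}\in[1/4,9].$$
*For every integer $1\le T\le m$ there is a nonempty multiset of $t=O(T)$ pairs on which $|\sum r_{ij}|=O(t\mathcal A/(mT))$.*

*Proof* Scale the $\alpha$-side to length 1 and the $z$-side to length $m$. Put $v_{ij}=(\alpha_i-\alpha_j)(z_i-z_j)$. We may assume that every $|v_{ij}|>128/T$, since otherwise one pair suffices.

For each $2\le s\le m$, averaging gives a set $B_s$ of $s$ consecutive points with $z$-range at most $2s$. Take the largest $s$ for which $\alpha$ is monotone on $B_s$. For $i<j<k$ in $B_s$, the Cauchy–Schwarz inequality gives
$$|v_{ik}|^{1/2}\ge|v_{ij}|^{1/2}+|v_{jk}|^{1/2}.$$
The set $B_s$ contains at least $\sqrt s/4$ successive stretches of $\lfloor\sqrt s\rfloor$ steps. The values $|v|^{1/2}$ of their pairs of endpoints sum to at most $\sqrt{2s}$. Hence one such value $v'$ satisfies
$$32s/T\le\lfloor\sqrt s\rfloor^2\cdot128/T<|v'|\le32 .$$
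In particular $s<T\le m$. So $B_{s+1}$ exists and is not monotone. It contains a pair whose value $v''$ has the sign opposite to $v'$, and $128/T<|v''|\le3s$.

Let $r\le R$ be the absolute values of $r_{ij}$ at these two pairs. Then $r=O(1)$ and $R/r=O(T)$. Take $t_1=\lceil Tr/R\rceil$ copies of the larger pair and $\lfloor t_1R/r\rfloor$ copies of the smaller. Their number $t$ satisfies $T\le t=O(T)$, and their sum has absolute value at most $r=O(t/T)$. ∎

**Lemma 4** *Let $n$ be sufficiently large and $L=\log n$. Any $n$ items with weights in $[1,2]$ admit a bundle of length at most $nL^7$ and drift at most $L^2n^{-4}$.*

*Proof* Call such a bundle *good*, and suppose that there is none.

Write $p_i=(y_i+z_i,\ y_i-z_i)$. Since no single move is good, $|y_i-y_j|<|z_i-z_j|$ for $i\ne j$. After a translation and a dilation by a factor of at least 1, we may assume that $0=z_1<\dots<z_n=1$.

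Take $n$ moves $i\to j$ and $n'$ moves $j\to i$, where $n'$ is the integer nearest to $nw_i/w_j$. As $|nw_i-n'w_j|\le1$, the drift is at most $2|z_i-z_j|/n$. Therefore
$$|z_i-z_j|\ge L^2n^{-3}/2\qquad(i\ne j). \tag{2}$$

A *block* is a set $\{f,\dots,l\}$ of at least two consecutive items. Its *width* is $D=z_l-z_f$. Let $\varphi_j$ be $y_j$ minus the value at $z_j$ of the affine function through $(z_f,y_f)$ and $(z_l,y_l)$. The *height* of the block is $\rho=\max_{f\le j\le l}|\varphi_j|$. For a bundle within the block, let $Z$ and $\Phi$ be the sums of $w_i(z_j-z_i)$ and $w_i(\varphi_j-\varphi_i)$ over its moves. The affine function has slope in $(-1,1)$, so
$$\text{length}\times\text{drift}\le\Phi+2|Z|. \tag{3}$$

*Step 1: every block is close to a lattice.* Let $\|\cdot\|$ denote distance to the nearest integer, and put $\bar\rho=\max(\rho,Dn^{-4})$. We claim that some $\theta$ satisfies
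$$\frac1{2D}\le\theta\le\frac1{nL\bar\rho},\qquad\|\theta w_i(z_j-z_f)\|\le\frac1n\quad(f\le i,j\le l). \tag{4}$$

Put $u=w_fD$ and $\Theta=\lfloor u/(nL\bar\rho)\rfloor\le n^3$. Suppose that (4) fails at $\theta=\nu/u$ for each integer $1\le\nu\le\Theta$. Let $Y$ be the set of numbers $kw_i(z_j-z_f)/u$ with $i,j$ in the block and $k\in\{1,\dots,n\}$. For each such $\nu$, some $\lambda\in Y$ then has $\|\nu\lambda\|\ge1/4$.

Choose a maximal $\Lambda\subset Y$ whose $2^{|\Lambda|}$ subset sums are at least $n^{-4}$ apart modulo 1. Then $|\Lambda|\le4L$. Modulo 1, each element of $Y$ is within $n^{-4}$ of a $\{0,\pm1\}$-combination of $\Lambda$. So for each $\nu$, some $\lambda\in\Lambda$ has $\|\nu\lambda\|\ge1/(20L)$.

Let $X=\sum_{\lambda\in\Lambda}b_\lambda\lambda$, where the $b_\lambda$ are independent binomial variables with parameters $s=\lceil L^4\rceil$ and $1/2$. Then
$$|Ee^{2\pi\mathrm i\nu X}|\le\cos^s(\pi/(20L))\le n^{-10}\qquad(1\le\nu\le\Theta).$$
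By the Erdős–Turán inequality [9], the probability that $X$ lies in an arc modulo 1 differs from the length of the arc by
$$O\Big(\frac1{\Theta+1}+\sum_{\nu=1}^{\Theta}\frac{|Ee^{2\pi\mathrm i\nu X}|}{\nu}\Big).$$
Hence, modulo $u$, every real number is within $O(u/(\Theta+1))=O(nL\bar\rho)$ of a possible value of $uX$.

Put $K=\lceil nL^6\rceil$, and form a bundle from three parts. Here and below, moves from an item to itself are omitted.

1. For each $\lambda=kw_i(z_j-z_f)/u$ in $\Lambda$, take $kb_\lambda$ moves $i\to j$ and $k(s-b_\lambda)$ moves $i\to f$. These $O(nL^5)$ moves contribute a fixed number plus $uX$ to $Z$, and $O(nL^5\rho)$ to $\Phi$.
2. If $\rho>0$, take $K$ copies of a move contributing at most $-\rho$ to $\Phi$. This is $j\to f$ if $\varphi_j=\rho$, or $f\to j$ if $\varphi_j=-\rho$.
3. Take $3K$ moves $l\to f$, which makes $Z\le0$, and then $O(K)$ moves $f\to l$, each adding $u$ to $Z$. These moves do not affect $\Phi$.

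The $b_\lambda$ and the last number of moves can be chosen so that $|Z|=O(nL\bar\rho)$. Also $\Phi\le-K\rho/2$. Thus $\Phi+2|Z|\le Kn^{-4}$, and the length is between $K$ and $O(K)$. By (3) the bundle is good. This contradiction proves (4).

Apply (4) to the block of all items, and put $\omega=1/(n\theta)$. Then
$$1/2\le\theta\le n^3/L,\qquad|\varphi_j|\le\omega,\qquad|\theta w_iz_j-N_{ij}|\le1/n \tag{5}$$
for an integer matrix $(N_{ij})$. Its last column is positive.

*Step 2: this matrix has rank one.* Let $\mathcal K\subset\mathbb R^n$ be the convex hull of its rows and their negatives, and let $k=\lfloor n/10\rfloor$. For each integer point $v\in k\mathcal K$, (5) gives $\xi$ with $|\xi|\le n\theta/5$ and $|\xi z_j-v_j|\le1/10$ for all $j$.

When $|t-\xi|\le1/20$, we have $|tz_j-v_j|\le3/20$, and so $|\sum_je^{2\pi\mathrm itz_j}|\ge n/2$. These intervals are disjoint for different $v$. On the other hand, by (2),
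$$\int_{-n\theta}^{n\theta}\Big|\sum_je^{2\pi\mathrm itz_j}\Big|^2dt\le2n^2\theta+\sum_{i\ne j}\frac1{|z_i-z_j|}=O(n^2\theta+n^4/L).$$
Hence $k\mathcal K$ contains $O(\theta+n^2/L)$ integer points.

Three independent rows would give $\Omega(n^3)$ integer points, contrary to $\theta\le n^3/L$. Suppose that the rank is two and that there are $R$ distinct rows. Apply Pick's formula to the lattice of integer points in the plane of $\mathcal K$. The polygon $\mathcal K$ contains at least $2R+1$ lattice points, so its lattice area is at least $R/2$. Hence $k\mathcal K$ contains at least $k^2R/2$ lattice points.

It follows that $R=O(\theta/n^2+1/L)$. Since $R\ge1$, this gives $R=O(\theta/n^2)=O(n/L)$. At least $n/R\ge2$ items share a row. By (5) with $j=n$, their weights lie in an interval of length $2\omega$. Two of them therefore have $|w_i-w_j|=O(\omega R/n)=O(n^{-4})$. Then $\{i\to j,\ j\to i\}$ is good, a contradiction.

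Thus $N_{ij}=Q_iP_j$ for integers $Q_i\ge1$ and $0=P_1\le\dots\le P_n=P$. Put $Q=\theta/P$. From (5),
$$w_i=\frac{Q_i}Q(1+\alpha_i),\quad|\alpha_i|\le2\omega,\quad\frac Q2\le Q_i\le3Q,\quad\Big|z_j-\frac{P_j}P\Big|\le2\omega,\quad\omega=\frac1{nPQ}. \tag{6}$$
In particular $Q\ge1/3$.

Call the family *crowded* if the $P_j$ take at most $n/2$ values. In that case the items with the most frequent value form a block of $m$ items with
$$m\ge\max\{2,n/(2P)\},\qquad D\le4\omega,\qquad D/m=O(n^{-2}/Q). \tag{7}$$
If the family is not crowded, then $P\ge n/4$.

*Step 3: the case $Q\ge n$.* By (2) and (7) the family is not crowded. By (5), $P\le n^2/L$.

Choose an interval of $\ell$ integers, containing $m$ distinct values $P_j$, which maximizes $m^2/\ell$. Then $m^2/\ell\ge n^2/(8P)$. Since $m\le\min(\ell,n)$,
$$m\ge n^2/(8P)\ge L/8,\qquad\ell/m\le8P/n. \tag{8}$$
By maximality, both endpoints are values, and the first and the last $\lfloor\ell/16\rfloor$ integers each contain at most $m/4$ values. So there are values $P_a<P_b$ in the interval, at distance at least $\ell/17$ from both ends, with $\Delta=P_b-P_a=O(\ell/m)$.

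We claim that for $i\in\{a,b\}$, every multiple $v$ of $\Delta$ is a sum of $O(\ell/m+|v|/\ell)$ differences $P_j-P_i$. We use a standard consequence of Kneser's theorem [14]: if a set $E\ni0$ generates a finite abelian group $\Gamma$, then every element is a sum of $h$ members of $E$ whenever $h\ge2|\Gamma|/|E|$.

Translate the interval to $[0,\ell-1]$. Put $h=\lceil2(\ell-1)/(m-1)\rceil$ and $k=\lceil17(h+|v|/\ell)\rceil$. The number $v+kP_i$ lies in $[h(\ell-1),(k-h)(\ell-1)]$ and in the group generated by the values in the interval. Modulo $\ell-1$ it is therefore a sum of $h$ of these values. Adding $k-h$ terms equal to $0$ or $\ell-1$ writes it exactly as a sum of $k$ values. This proves the claim.

Take $n$ moves $a\to b$ and $n'$ moves $b\to a$, with $|nw_a-n'w_b|\le1$. By the claim and (8), $O(P/n)$ further moves from $a$ and $b$ make the sum of $P_j-P_i$ over the moves from $i$ vanish, for both $i=a$ and $i=b$.

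In computing $Z$ we may now replace $z_j$ by $z_j-P_j/P=O(\omega)$. Also $\varphi_j=O(\omega)$. The first $n+n'$ moves together contribute $O(\omega)$ to $Z$ and to $\Phi$, and so does each further move. Hence
$$\Phi+2|Z|=O(\omega P/n)=O(n^{-3}).$$
The length is between $n$ and $O(n)$, so the bundle is good, a contradiction.

*Step 4: the case $Q<n$.* We first find a block whose size $m$, width $D$ and height $\rho$ satisfy
$$\omega D/m=O(n^{-3}/Q),\qquad\omega D/m^2=O(n^{-4}),\qquad\omega\rho=O(n^{-4}). \tag{9}$$
If the family is not crowded, the block of all items will do, because $\rho\le\omega\le4/(n^2Q)$.

Otherwise take the block in (7). The first two bounds follow from (6) and (7). Let $\theta'$ satisfy (4) for this block. Its $z_j$ then lie in at most $6\theta'D$ intervals of length $2/(n\theta')$. If $6\theta'D\le m/2$, two of them are within $O(D/(mn))=O(n^{-3})$, contrary to (2). So $\theta'>m/(12D)$, and (4) gives $\rho=O(D/(mn))=O(n^{-3})$. As $\omega\le2/n$, (9) follows.

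For $i<j$ in this block, an *exchange* consists of $Q_j$ moves $i\to j$ and $Q_i$ moves $j\to i$. Its length is in $[Q,6Q]$, and by (6) its vectors sum to
$$\frac{Q_iQ_j}Q(\alpha_i-\alpha_j)(p_j-p_i).$$
It contributes $O(Q\omega\rho)$ to $\Phi$. It contributes $-Qr_{ij}$ to $Z$, where $r_{ij}$ is as in Lemma 3 with $c_{ij}=Q_iQ_j/Q^2$.

Apply Lemma 3 with $\mathcal A=4\omega D$ and $T=\min\{m,\lceil n/Q\rceil\}$. By (9), it gives $t=O(T)$ exchanges with $\Phi+2|Z|=O(tQn^{-4})$. Their total length is between $tQ$ and $O(n)$. This bundle is good, which is the final contradiction. ∎

For a large integer $R$, put $\ell=\lceil3\log R\rceil$. Then $2^\ell>(\ell+1)(2\ell R+1)^2$, and the pigeonhole principle gives the following fact, used in the same way in [7].

(P) *Any list of $\ell$ vectors in $\mathbb Z^2\cap[-R,R]^2$ has two disjoint nonempty sublists of equal size and equal sum.*

The next lemma is an integer analogue of Bárány's colorful Carathéodory theorem [1].

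**Lemma 5** *Let $R$ be sufficiently large and let $K\le R$ be a positive integer. Suppose that at least $13\ell^{10}K$ lists, called colors, are given. Each is a nonempty list of fewer than $\ell$ vectors $v\in\mathbb Z^2\cap[-R,R]^2$, with positive integer multiplicities $k_v$ such that $\sum k_v\le K$ and $\sum k_vv=0$. Then some nonempty selection of vectors of distinct colors has sum zero.*

*Proof* We may assume that no vector is zero. The *level* $e_v$ of an entry $v$ is the largest power of 2 not exceeding $k_v$. There are at most $\ell$ levels. A *representation* of $v$ is an identity $v=\pm v_1\pm\dots\pm v_r$ with $r<\ell$, in which the $v_i$ have distinct colors and the same level as $v$. Put $h=12\ell^8K$.

*Step 1: a robust set of colors.* We claim that there is a nonempty set $G$ of colors such that every entry with color in $G$ has a representation within $G$ avoiding any prescribed set of at most $h$ colors.

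If not, all colors can be deleted one at a time as follows. The $t$-th deleted color has an entry $v_t$, and there is a set $E_t$ of at most $h$ colors, such that $v_t$ has no representation by later colors outside $E_t$. At least $\ell(h+1)$ of the $v_t$ share a level. Among these, repeatedly keep the earliest remaining $v_t$ and discard the later ones with color in $E_t$. At least $\ell$ entries are kept. By (P) some of them satisfy a signed relation with at most $\ell$ terms. It represents its earliest member by later ones, a contradiction.

From now on only colors in $G$ are used. Note that $|G|>h$.

*Step 2: lifting.* At each level choose a maximal list of entries with distinct subset sums. By (P) it has fewer than $\ell$ members. Let $B$ be the union of these lists, so that $|B|\le\ell^2$. On $\mathbb R^B$ define
$$\pi(y)=\sum_{b\in B}y_bb,\qquad|y|_*=\max_{b\in B}|y_b|/e_b.$$
By maximality, each entry $v$ equals $\pi(\hat v)$ for some $\hat v\in\{0,\pm1\}^B$ supported on its level. Thus $|\hat v|_*\le1/e_v$.

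Let $U$ be the real span of the integer vectors in $\ker\pi$ of norm at most $2\ell$. It contains $\sum k_v\hat v$ for each color, and $\hat v-\sum\pm\hat v_i$ for each representation. Rounding coefficients in a basis of such vectors shows that every point of $U$ is within $\ell^3$ of an integer vector in $\ker\pi$.

*Step 3: switches.* For each $b\in B$ choose $4\ell^3e_b$ representations, with no color used twice in the whole collection. This needs at most $4\ell^6K\le h/2-1$ colors.

Each representation is a switch: we select either its positive terms or its negative terms, and the two sums differ by $b$. For each $b$, set half of its switches each way. Let $y_0$ be the sum of the lifts of the selected entries. By resetting switches, the actual sum can be changed by $\pi(y)$ for any integer $y$ with $|y|_*\le2\ell^3$.

Also select one entry of a new color, so that the final selection is nonempty. Let $G'$ be the set of unused colors.

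*Step 4: balancing.* For $\chi\in G'$, let $C_\chi$ be the convex hull of 0 and the lifts of the entries of color $\chi$. We claim that
$$-y_0\in U+\sum_{\chi\in G'}C_\chi. \tag{10}$$
Otherwise some linear functional $\psi$ vanishes on $U$ and satisfies $-\psi(y_0)>\sum_\chi\max_{C_\chi}\psi$. Let $\eta=\max_ve_v|\psi(\hat v)|$. The sum $y_0$ has at most $4\ell^5e$ terms of level $e$, so $|\psi(y_0)|\le4\ell^6\eta$.

An entry attaining $\eta$ has at least $h/(2\ell)$ representations with disjoint sets of colors in $G'$. Each contains an entry $v$ with $k_v|\psi(\hat v)|\ge\eta/\ell$. In the color $\chi$ of that entry we have $\sum k_v\psi(\hat v)=0$, so $\max_{C_\chi}\psi\ge\eta/(\ell K)$. All the maxima are nonnegative. Hence
$$\sum_\chi\max_{C_\chi}\psi\ge\frac{h\eta}{2\ell^2K}=6\ell^6\eta,$$
a contradiction.

By the Shapley–Folkman lemma [13], all but at most $|B|$ of the summands from the sets $C_\chi$ in (10) can be taken to be 0 or the lift of an entry. Select those entries and drop the exceptional summands. The lifted sum of the whole selection is then within $\ell^2+1$ of $U$, and so within $2\ell^3$ of an integer vector in $\ker\pi$. Resetting switches makes the actual sum zero. ∎

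**Lemma 6** *For $M\ge2$, the triple $(M;a,a)$ is attainable with $a=O(M^{-4}\log^{82}M)$.*

*Proof* We may assume that $M$ is large and $W=1$. Suppose that there are $N>M$ items, and put $L=\log N$. We show that some $t\ge1$ moves, on disjoint pairs of items, have a vector sum bounded above by $O(tL^{82}N^{-5})$ in both coordinates.

If some weight is at most $N^{-5}$, any move from that item suffices. Otherwise $\Omega(N/L)$ items have weights in one interval $[w,2w]$ with $w\le2/N$. Put
$$n=\lfloor N/L^{20}\rfloor,\qquad K=\lfloor nL^7\rfloor,\qquad\tau=L^2n^{-4},\qquad R=N^4.$$
Apply Lemma 4 to $n$ of these items, with weights divided by $w$. This gives a bundle with vectors $u_1,\dots,u_k$, where $k\le K$, and mean $\bar u\le(\tau,\tau)$.

Round the partial sums of $(u_s-\bar u)/\tau$ to nearest integer points and take successive differences. We obtain $v_1,\dots,v_k\in\mathbb Z^2\cap[-R,R]^2$ with
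$$\sum_sv_s=0,\qquad u_s\le\tau v_s+(2\tau,2\tau). \tag{11}$$
Label each $v_s$ with its move, and collect identical labeled vectors into one entry with a multiplicity. While there are at least $\ell$ entries, use (P) to transfer multiplicity from one sublist to the other until an entry disappears. The sum and the total multiplicity are unchanged. The result is a color as in Lemma 5, involving fewer than $2\ell$ items.

Set those items aside, and repeat while $n$ items of the weight class remain. This yields $\Omega(N/L^2)$ colors on disjoint sets of items, whereas $13\ell^{10}K=O(N/L^3)$. Lemma 5 selects $t\ge1$ moves on disjoint pairs. By (11), their vectors, with the original weights, sum to at most $2tw\tau=O(tL^{82}N^{-5})$ in both coordinates.

For each selected move $i\to j$, delete $i$ and add its weight to that of $j$. This removes $t\le N/2$ items. Repeat until at most $M$ items remain, and let $\sigma$ be the composite map. Its error is the sum of the vectors of all the moves made. Each coordinate is at most
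$$O\Big(\sum_{j>M/2}j^{-5}\log^{82}j\Big)=O(M^{-4}\log^{82}M).\qquad∎$$

Lemmas 1 and 6 give the second upper bound.

**Theorem 3** *There is a constant $C$, depending only on $\beta$ and $\beta_d$, such that $M(\varepsilon,\varepsilon)\le C\varepsilon^{-1/4}\log^{21}(1/\varepsilon)$ for $0<\varepsilon\le1/2$.*

*Remark 1* The free clock in (1) matters little when $\varepsilon>0$. After a number of steps of order $\log(1/\varepsilon)$, switch to a stationary policy that minimizes $H$. This does not increase $H$ and adds at most $\varepsilon$ to $J$. Storing the time until the switch multiplies the number of memory values by a factor of order $\log(1/\varepsilon)$.

*Remark 2* Memory values can be read as thresholds, by assigning to each the constraint cost of its continuation. Theorems 2 and 3 thus bound the number of thresholds needed at each state and time in the method of [5]. These thresholds depend on the model and on the initial pair $(x,\kappa)$.

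## 5 Example

In this section we construct models in which many histories reach one state and must be kept apart there. Let $B\ge2$ and $r\ge1$ be integers, and put $n=B^r$ and $\gamma=1/(4n^3)$.

The states are $s_k$, $(k,b)$ and $y_k$, for $0\le k<r$ and $0\le b<B$, together with an absorbing state $y_r$. Write $s_r=y_0$. The initial state is $s_0$.

From $s_k$ the process moves to $(k,b)$ with probability proportional to $e^{\gamma bB^k}$, and then to $s_{k+1}$. There is no choice of action at these states. The history at time $2r$, when $y_0$ is reached, thus gives the base-$B$ digits of a number $i\in\{0,\dots,n-1\}$. Its probability is
$$w_i=e^{\gamma i}/\Sigma,\qquad\Sigma=\sum_{j=0}^{n-1}e^{\gamma j}\in[n,2n].$$

At $y_k$, $k<r$, the actions are $b=0,\dots,B-1$. Action $b$ leads to $y_{k+1}$ with probability $e^{-\gamma bB^k}$, and otherwise to $y_r$. Put
$$\zeta_k(b)=\frac{1-e^{-\gamma bB^k}}{\gamma n}\in[0,1],\qquad c(y_k,b)=\beta^{r-k}\zeta_k(b),\qquad d(y_k,b)=1-\beta_d^{r-k}\zeta_k(b).$$
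At all other states let $c=0$ and $d=1$.

After history $i$, the actions of a policy $g$ along $y_0,\dots,y_{r-1}$ are the digits of a number $j(i)$. The expected sum of the $\zeta_k$ telescopes to
$$U(g)=\sum_iw_i\frac{1-e^{-\gamma j(i)}}{\gamma n}.$$
For $k<r$, the state $y_k$ can be visited only at time $2r+k$. Therefore
$$J^g(s_0)=\beta^{3r}U(g),\qquad H^g(s_0)=\frac1{1-\beta_d}-\beta_d^{3r}U(g). \tag{12}$$
Let $g^*$ be the policy with $j(i)=i$ for all $i$, and put $\kappa=H^{g^*}(s_0)$. By (12), $g^*$ is optimal for $(s_0,\kappa)$.

**Theorem 4** *In this model, let $\varepsilon<3\beta^{3r}/(8n^2)$. Every $(\varepsilon,0)$-optimal policy for $(s_0,\kappa)$ needs at least $n$ memory values. If $\delta<\beta_d^{3r}/(64n^4)$, every $(\varepsilon,\delta)$-optimal policy needs more than $n/2$.*

*Proof* Let $g$ satisfy $J^g(s_0)\le V(s_0,\kappa)+\varepsilon$, and put $k_i=j(i)-i$. Then
$$U(g)-U(g^*)=\frac1{n\Sigma}\sum_i\frac{1-e^{-\gamma k_i}}\gamma=\frac{I-E}{n\Sigma},$$
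where
$$I=\sum_ik_i\in\mathbb Z,\qquad E=\sum_i\frac{e^{-\gamma k_i}-1+\gamma k_i}\gamma .$$
Since $t^2/4\le e^{-t}-1+t\le t^2$ for $|t|\le1$,
$$\frac\gamma4\sum_ik_i^2\le E\le\gamma n^3=\frac14 .$$

If $I\ge1$, then $U(g)-U(g^*)\ge3/(8n^2)$, which by (12) contradicts the choice of $\varepsilon$. Hence $I\le0$, and
$$H^g(s_0)-\kappa\ge\frac{\beta_d^{3r}E}{2n^2}\ge\frac{\beta_d^{3r}}{32n^5}\sum_ik_i^2 .$$

For a policy of the form (1), $j(i)$ is determined by $m_{2r}$. It therefore takes at most $M$ values, and at least $n-M$ of the $k_i$ are nonzero. Thus
$$H^g(s_0)-\kappa\ge\frac{\beta_d^{3r}(n-M)}{32n^5},$$
which proves both assertions. ∎

Exchanging the roles of $(c,\beta)$ and $(d,\beta_d)$ gives a second model, in which $g^*$ is again optimal at its own threshold. The same calculation proves Theorem 4 for it with $(\varepsilon,\beta)$ and $(\delta,\beta_d)$ exchanged.

*Proof of Theorem 1* The function $M(\varepsilon,\delta)$ is non-increasing in each argument, so Theorems 2 and 3 give the upper bound. If $\min(\varepsilon,\delta)\le\max(\varepsilon,\delta)^2$, then $\mu=\max(\varepsilon,\delta)^{-1/2}$ and Theorem 2 alone suffices.

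For the lower bound, assume that $\delta\le\varepsilon$. The other case uses the second model. Take $r=1$ and $B=n=\lfloor c_0\mu\rfloor$, where $c_0>0$ satisfies $c_0^2<3\beta^3/8$ and $c_0^4<\beta_d^3/64$. If $n\ge2$, then $\varepsilon\le c_0^2n^{-2}$ and $\delta\le c_0^4n^{-4}$. Theorem 4 gives $M(\varepsilon,\delta)>n/2\ge c_0\mu/4$. If $n<2$, the bound $M(\varepsilon,\delta)\ge1$ suffices. ∎

The models need not be as large as the memory they require. Each has $r(B+2)+1$ states and $B$ actions. For any fixed $r$, the lower bound of Theorem 1 therefore holds, with a constant that also depends on $r$, for models with order $\mu^{1/r}$ states and actions. Taking $B=2$ gives a model with $4r+1$ states and two actions in which every optimal policy for $(s_0,\kappa)$ needs $2^r$ memory values. In that model, the policy of [5] must assign a different threshold to every history that reaches $y_0$.
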